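# When Does One Snapshot Certify Consensus in the Presence of Delays?

Claude

*Autonomous unpublished manuscript*

*Abstract*—Max-min termination rules stop a consensus iteration once the values held by the agents at one instant are close to each other. With communication delays, such a snapshot can show perfect agreement at a wrong value. This article determines when it can be trusted. Networks are grouped by a delay profile, which limits the weight an agent places on links of each delay up to a bound $\bar\tau\ge1$. A single scalar inequality divides the profiles into two kinds. If it holds, one snapshot certifies the result on every network with that profile, even under time-varying delays. The average sought by ratio consensus then lies between the extreme current ratios, and the ordinary consensus value lies within three quarters of the current spread from the current midpoint. If it fails, no $\bar\tau$ linear statistics of the recent history, fixed in advance and common to all agents, suffice for the whole class. They all vanish on some doubly stochastic network with fixed delays whose limit is arbitrarily large. The number of linear statistics required per agent is therefore $1$ or $\bar\tau+1$, and never in between.

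## 1. Introduction

Networks of sensors, vehicles and power sources often compute a common quantity by repeated local averaging. Since averaging generally converges only in the limit, the agents need a rule for stopping. The rule has to fire eventually, and the answer has to be accurate when it does.

Without delays, both needs are met by the max-min rule of Yadav and Salapaka [2]. The limit lies between the smallest and the largest current value, and flooding makes these two numbers known to everyone. The rule has been extended to ratio consensus on switching graphs [3], and stopping from local disagreement is studied in [4]. Exact finite-time computation under delays is treated in [5], using a history whose length depends on the network.

Prakash, Talukdar, Attree, Yadav and Salapaka [1] carry the max-min rule over to delays bounded by $\bar\tau$. They show that the extremes over a window of $\bar\tau+1$ instants enclose all future states. The analogue for ratio consensus is in [6]. The algorithm of [1], however, floods the states of a single instant. It is proved to terminate, but its accuracy does not follow from the window bound, because the snapshot omits the values in transit. Section 2 gives two agents for which it stops with a fixed error however small the tolerance is. This raises the question addressed here: for which weights and delays does one snapshot suffice, and how much more is needed otherwise?

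The inequality that answers the question is familiar from the oscillation theory of scalar delay equations [7], and from the theory of small delays of Ryabov and Driver [8], [9]. It is also known that delay systems can lose state information in finite time [10], [11]. To the best of the author's knowledge, neither line of work locates a consensus value between current states, or determines how many statistics are needed to locate it.

*Contributions:* Every delay profile is classified as *light* or *heavy* by an explicit inequality.

- For a light profile, one snapshot replaces the window of [1], [6]. The error bounds do not depend on the network or on $\bar\tau$, and the delays may vary in time. For ratio consensus the enclosure is exact.
- For a heavy profile, however close to the boundary, every prescribed family of $\bar\tau$ linear statistics that ignores an initial segment of the run fails on some network with that profile. This covers moving averages and filters of any finite length. The network has fixed delays, doubly stochastic weights and diameter one. Its size depends on the profile and on the statistics.

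In particular, if only $\bar\tau$ and a lower bound $p$ on the self-weights are known, one snapshot suffices on all networks exactly when

$$1-p\le \frac{\bar\tau^{\bar\tau}}{(\bar\tau+1)^{\bar\tau+1}}\,p^{\bar\tau+1}.\tag{1}$$

Section 2 sets up the protocols. Sections 3 and 4 treat light and heavy profiles respectively. Section 5 discusses the choice of weights, and Section 6 concludes. The longer proofs are in the Appendices.

## 2. THE PROTOCOLS: BACKGROUND, DEFINITIONS AND ASSUMPTIONS

There are $n$ agents and a nonnegative weight matrix $P=[p_{ij}]$. A link from $j$ to $i$ is present when $p_{ij}>0$. The following assumptions hold throughout.

A1. The graph is strongly connected, and $p_{ii}>0$ for all $i$.

A2. The delays $\tau_{ij}(k)$ belong to $\{0,\dots,\bar\tau\}$, where $\bar\tau\ge1$, and $\tau_{ii}(k)=0$.

Two protocols are considered.

- *Consensus*: $P$ is row stochastic, $x(k)=x(0)$ for $k<0$, and
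$$x_i(k+1)=p_{ii}x_i(k)+\sum_{j\ne i}p_{ij}x_j(k-\tau_{ij}(k)).\tag{2}$$
The *estimate* of agent $i$ is $x_i(k)$.

- *Ratio consensus*: $P$ is column stochastic and the links are initially empty. The packet $p_{ij}x_j(t)$ is added to the state of agent $i$ at time $t+1+\tau_{ij}(t)$, so that
$$x_i(k+1)=p_{ii}x_i(k)+\sum_{j\ne i}\ \sum_{t\ge0:\ t+\tau_{ij}(t)=k}p_{ij}x_j(t).\tag{3}$$
A second sequence $w$ obeys (3) with the same delays and $w_i(0)=1$. The *estimate* is $x_i(k)/w_i(k)$.

**Theorem 2.1.** ([12], [13]) *Under A1 and A2, all estimates in the consensus protocol converge to a common value $\alpha$. All estimates in ratio consensus converge to $\bar x:=\frac1n\sum_i x_i(0)$.*

The limit $\alpha$ or $\bar x$ is called the *target*. Let $D$ be the diameter of the graph and $T^*:=D(1+\bar\tau)+\bar\tau$. Algorithm 1 of [1] takes a snapshot at each time $lT^*$. Its extremes are known to all agents by time $(l+1)T^*$, and the agents then stop if these differ by less than a tolerance $\rho$. Algorithm 2 of [1] applies this test to both $x$ and $w$.

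**Example.** Let $x(0)=(1,0)$ and

$$x_1(k+1)=\tfrac12x_1(k)+\tfrac12x_2(k),\qquad x_2(k+1)=\tfrac12x_2(k)+\tfrac12x_1(k-1).$$

The quantity $x_1(k)+x_2(k)+\frac12x_1(k-1)$ is conserved, so $\alpha=3/5$. Here $T^*=3$ and $x(3)=(5/8,5/8)$. For every $\rho\in(0,1]$, Algorithm 1 of [1] stops at time $6$ with $x_1=19/32$, an error of $1/160$.

**Definition 1.** *(Delay profile) A profile is a nonnegative vector $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{\bar\tau})$ with $\varepsilon_{\bar\tau}>0$ and $p:=1-\sum_r\varepsilon_r>0$. The receivers respect $\varepsilon$ if, for all $i$, $k$ and $0\le r\le\bar\tau$,*

$$\sum_{j\ne i:\ \tau_{ij}(k)\ge r}p_{ij}\le\varepsilon_r+\dots+\varepsilon_{\bar\tau}.$$

*The senders respect $\varepsilon$ if the same holds for each $j$, with the sum taken over $i\neq j$.*

The *class of $\varepsilon$* is defined by the condition on receivers for (2), and by the condition on senders for (3). In both cases $r=0$ gives $p_{ii}\ge p$. The *uniform profile* $(0,\dots,0,1-p)$ imposes nothing further.

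A nonnegative nondecreasing function $\phi$ on $\{0,\dots,\bar\tau\}$ is a nonnegative combination of indicators of the sets $\{r,\dots,\bar\tau\}$. The condition on receivers therefore gives

$$\sum_{j\ne i}p_{ij}\,\phi(\tau_{ij}(k))\le\sum_r\varepsilon_r\phi(r),\tag{4}$$

and likewise for senders.

**Definition 2.** *(Light and heavy profiles) A profile is light if*

$$\min_{\mu>0}\Big(\mu+\sum_r\varepsilon_r\mu^{-r}\Big)\le p,$$

*and heavy otherwise.*

For the uniform profile the minimum is $(1+1/\bar\tau)\,(\bar\tau(1-p))^{1/(\bar\tau+1)}$, so lightness is equivalent to (1).

## 3. ONE SNAPSHOT SUFFICES FOR LIGHT PROFILES

In this section $\varepsilon$ is light and $\mu$ is the minimizer in Definition 2. Then

$$0<\mu<1,\qquad \sum_r\varepsilon_r\mu^{-r}\le p-\mu,\qquad \sum_r r\,\varepsilon_r\mu^{-r}=\mu,\tag{5}$$

where the last identity expresses that the derivative vanishes at $\mu$.

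### A. Ratio Consensus

A packet is *in transit* at time $k$ if it was sent before $k$ and will be added to a state at time $k+d$ with $d\ge1$. For a solution $y$ of (3), let

$$J(k):=\|y(k)\|_1-\sum_{\text{in transit}}\mu^{-d}|q|,$$

where $q$ denotes the value of a packet.

**Lemma 3.1.** *If the senders respect $\varepsilon$, then $J(k+1)\ge\mu J(k)$. This remains true if packets are already in transit at time $0$.*

*Proof.* See Appendix A. □

When the links start empty, Lemma 3.1 shows that they never carry more absolute mass than the agents hold. Thus the packets in transit cannot reverse a sign on which all agents agree.

**Theorem 3.1.** *Suppose the senders respect a light profile. Then ratio consensus, with fixed or time-varying delays, satisfies*

$$\min_i\frac{x_i(k)}{w_i(k)}\le\bar x\le\max_i\frac{x_i(k)}{w_i(k)}\qquad\text{for all }k\ge0.$$

*Proof.* Let $a$ be the smallest ratio at time $k$, and put $y=x-aw$. Then $y$ solves (3) and $y(k)\ge0$. Since $P$ is column stochastic, the sum of all states and all packets in transit is conserved. Hence

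$$n(\bar x-a)=\|y(k)\|_1+\sum_{\text{in transit}}q\ \ge\ J(k)\ \ge\ \mu^kJ(0)\ \ge\ 0.$$

Replacing $x$ by $-x$ gives the upper bound. □

### B. Consensus

The next lemma is a small-delay estimate in the manner of [8].

**Lemma 3.2.** *If the receivers respect $\varepsilon$, every solution of (2) satisfies $\|x(k+1)\|_\infty\ge\mu\|x(k)\|_\infty$ for all integers $k$.*

*Proof.* See Appendix A. □

Write $\beta(k):=\max x(k)-\min x(k)$ and $\operatorname{mid}(k):=\frac12(\max x(k)+\min x(k))$.

**Theorem 3.2.** *Consider (2), and suppose the receivers respect a light profile.*

*(a) For fixed or time-varying delays, all $k'\ge k\ge0$ and all $i$,*

$$|x_i(k')-\operatorname{mid}(k)|\le\tfrac34\beta(k).$$

*Consequently $|\alpha-\operatorname{mid}(k)|\le\frac34\beta(k)$ and $|x_i(k')-\alpha|\le\frac32\beta(k)$.*

*(b) If the delays are fixed and the profile is uniform, then $\min x(k)\le\alpha\le\max x(k)$ for all $k$.*

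*Proof.* See Appendix A. □

**Corollary 3.1.** *On the class of a light profile, let the agents flood snapshots of their estimates. Let them stop once the spread of a snapshot is below $\rho$, and output its midpoint. They stop in finite time, with error below $\rho/2$ for ratio consensus and below $3\rho/4$ for consensus. Algorithm 1 of [1], left unchanged, has error below $3\rho/2$.*

*Proof.* Termination follows from Theorem 2.1, and the bounds from Theorems 3.1 and 3.2. □

## 4. HEAVY PROFILES DEFEAT EVERY FAMILY OF $\bar\tau$ LINEAR STATISTICS

One might expect two snapshots, or a long moving average, to suffice for a profile that is only slightly heavy. This section shows that no such intermediate regime exists. The construction is first carried out with signed weights, and then converted into an averaging network.

### A. Signed Networks

A profile is heavy exactly when

$$\lambda^{\bar\tau}(p-\lambda)<\sum_r\varepsilon_r\lambda^{\bar\tau-r}\qquad\text{for all }\lambda\in[0,p].\tag{6}$$

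Fix a heavy $\varepsilon$. Put $\nu_r=\varepsilon_r+\eta$ for $r<\bar\tau$, and $\nu_{\bar\tau}=\varepsilon_{\bar\tau}-\bar\tau\eta$. By compactness, $\eta>0$ can be fixed so small that all $\nu_r$ are positive and (6) holds for $\nu$. Moreover,

$$\sum_{j\ge r}\nu_j=\sum_{j\ge r}\varepsilon_j-r\eta\qquad(0\le r\le\bar\tau).\tag{7}$$

With fixed delays, (2) and (3) are the same recursion with the convention $x(k)=\theta x(0)$ for $k<0$. Here $\theta=1$ for (2) and $\theta=0$ for (3).

A *signal* is a real sequence $f(0),f(1),\dots$, extended to negative times by this convention. Define

$$(Af)(k)=f(k+1)-pf(k),\qquad (Bf)(k)=f(k-1)\qquad(k\ge0).$$

Then $(B^rf)(k)=f(k-r)$. Let $\delta_t$ be the unit impulse at time $t$. For a real polynomial $c(z)=\sum_{r=0}^{\bar\tau}c^{(r)}z^r$, let $|c|:=\max_r|c^{(r)}|/\nu_r$.

**Definition 3.** *(Signed network) A signed network is a finite family of signals $(f_v)$, with polynomials $c_{vv'}$ of degree at most $\bar\tau$, such that for every $v$,*

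$$Af_v=\sum_{v'}c_{vv'}(B)f_{v'},\qquad \sum_{v'}|c_{vv'}|<1.$$

*The last sum is the cost of the member $f_v$.*

**Lemma 4.1.** *There is an integer $L\ge1$, depending only on $\varepsilon$, with the following property. For each $\theta\in\{0,1\}$, some signed network contains a nonzero multiple of $\delta_0$, and all its members vanish at all times $k>L$.*

*Proof.* See Appendix B. □

Lemma 4.1 is the only step that uses heaviness. It provides a source that leaves no trace after time $L$.

Put $k_0:=L+1$. Fix $N\ge k_0$ and linear functionals $\ell_1,\dots,\ell_{\bar\tau}$ of $(f(k_0),\dots,f(N))$. Let $W$ be the space of signals annihilated by all of them.

**Lemma 4.2.** *There are a signed network $(f_v)$ with all members in $W$, and polynomials $q_v$ of degree at most $\bar\tau$, such that $u:=\sum_vq_v(B)f_v$ satisfies*

$$u\ge0,\qquad u(0)=\dots=u(N)=0,\qquad u(N+1)=1.$$

*Proof.* See Appendix B. □

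Thus signals that are invisible to the statistics can relay a positive message across the entire period of observation.

### B. The Impossibility Theorem

**Theorem 4.1.** *For every heavy profile $\varepsilon$ there is an integer $k_0$ with the following property. Choose either protocol, any $N\ge k_0$, and any $\bar\tau$ linear functionals $\ell_j$ of $(f(k_0),\dots,f(N))$. Then there are a positive doubly stochastic matrix, fixed delays and an initial condition such that both senders and receivers respect $\varepsilon$, and:*

*(a) $\ell_j(x_i)=0$ for every agent $i$ and every $j$;*

*(b) $\min x(k)=-\max x(k)$ for $0\le k\le N$;*

*(c) the target equals $1$;*

*(d) for ratio consensus, all $w_i$ equal one positive sequence, which depends only on $\varepsilon$.*

*Proof.* See Appendix C. □

Scaling the initial condition changes the target to any real number while preserving (a). Hence the reported statistics give no bound on the target, even to an observer who knows the weights and delays. By (d), linear statistics of the ratios are covered as well.

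**Definition 4.** *(Linear test) A linear test of order $s$ consists of a memory length $m$ and $s$ linear functionals on $\mathbb R^{m+1}$. At time $k\ge m$, every agent reports their values on its last $m+1$ estimates. The test is valid on a class if, for every run in the class and every $k\ge m$, the vanishing of all reports implies that the target is zero.*

**Corollary 4.1.** *For either protocol, the least order of a valid linear test on the class of $\varepsilon$ is $1$ if $\varepsilon$ is light, and $\bar\tau+1$ if $\varepsilon$ is heavy.*

*Proof.* The light case follows from Theorems 3.1 and 3.2. In the heavy case, Theorem 4.1 defeats any test of order at most $\bar\tau$ at any prescribed time $k\ge k_0+m$. On the other hand, if $x$ vanishes at $\bar\tau+1$ consecutive instants, then it vanishes forever, so order $\bar\tau+1$ suffices. □

**Corollary 4.2.** *For each of Algorithms 1 and 2 of [1], the class of any heavy profile contains a network and an initial condition with the following property. For every $\rho>0$, the snapshot test stops the iteration while some estimate is at distance at least $1$ from the target.*

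*Proof.* The networks of Theorem 4.1 have $D=1$, so $T^*=2\bar\tau+1$. Choose $l$ with $lT^*\ge k_0$, and take $N=(l+1)T^*$ and $\ell_j(f)=f(lT^*)$. By (a) and (d), the iteration stops by time $N$. By (b), some estimate is then nonpositive, whereas the target is $1$. □

**Remark 1.** *Linearity is essential. Each agent can report the largest and the smallest of its last $\bar\tau+1$ estimates. These two nonlinear statistics enclose the target for every profile, by the window bounds of [1, Lemmas 3.1 and B.1] and [6, Lemma 4.1]. Flooding them repairs the stopping rule without additional messages.*

## 5. RESULTS AND DISCUSSION

### A. Values of the Threshold

Let $p_*(\bar\tau)\in(0,1)$ give equality in (1). Table I lists its first values.

Table I: Smallest self-weight bound for which one snapshot suffices on all networks.

| $\bar\tau$ | 1 | 2 | 3 |
|---|---|---|---|
| $p_*(\bar\tau)$ | $2\sqrt2-2\approx0.828$ | $0.894$ | $0.923$ |

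As $\bar\tau\to\infty$, the product $\bar\tau(1-p_*)$ tends to the root $g\approx0.278$ of $ge^{1+g}=1$. A convenient sufficient condition is

$$1-p\le\frac1{4(\bar\tau+1)}.\tag{8}$$

Indeed, (8) gives $p^{\bar\tau+1}\ge3/4$, while $(\bar\tau/(\bar\tau+1))^{\bar\tau}>1/e>1/3$.

Very little weight on slow links can make a profile heavy. The profile $(\varepsilon_0,0,\dots,0,\varepsilon_{\bar\tau})$ is light exactly when $p>\varepsilon_0$ and

$$\varepsilon_{\bar\tau}\le\frac{\bar\tau^{\bar\tau}}{(\bar\tau+1)^{\bar\tau+1}}\,(p-\varepsilon_0)^{\bar\tau+1}.$$

For fixed $\varepsilon_0>0$, this allowance is exponentially small in $\bar\tau$.

### B. Cost of Large Self-Weights

Condition (8) can be enforced by mixing $P$ with the identity. To gauge the cost, let $P=pI+(1-p)Q$, where $Q$ is stochastic with zero diagonal, and let every link have delay $\bar\tau$. An eigenvalue $1-\omega$ of $Q$ gives the characteristic equation $\lambda^{\bar\tau}(\lambda-p)=(1-p)(1-\omega)$. Its root near $1$ satisfies

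$$1-\lambda=\frac{1-p}{1+(1-p)\bar\tau}\,\omega+O(\omega^2).$$

The coefficient never exceeds $1/(\bar\tau+1)$, and it equals $1/(5\bar\tau+4)$ at equality in (8). In this example the slow modes therefore lose less than a factor of five, to first order in $\omega$.

### C. Scope

Theorem 4.1 concerns a class of networks, and does not say that each member fails. The test networks of [1] have self-weights at most $1/2$ and respect no light profile, yet the reported runs are accurate. Theorem 4.1 also does not cover statistics tailored to a known network, and its weight matrices need not be symmetric.

## 6. CONCLUSION

For each delay profile, one scalar inequality decides whether a snapshot certifies consensus on all networks with that profile. When it holds, the max-min rule is accurate under time-varying delays, with constants independent of the network. When it fails, fixed delays already force every linear test to use $\bar\tau+1$ statistics per agent. The corresponding number for networks with symmetric weights and symmetric delays, or with a bounded number of agents, is left open.

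## APPENDIX A: PROOFS FOR SECTION 3

### A. Proof of Lemma 3.1

By the triangle inequality,

$$\|y(k+1)\|_1\ge p\|y(k)\|_1-\sum|q|,$$

where the sum is over the packets added at time $k+1$. Thus $J(k+1)$ is at least $p\|y(k)\|_1$, minus $\mu^{-d}|q|$ for every packet sent by time $k$ and due at time $k+1+d$ with $d\ge0$.

By (4) and (5), the packets sent at time $k$ contribute

$$\sum_j|y_j(k)|\sum_{i\ne j}p_{ij}\mu^{-\tau_{ij}(k)}\le(p-\mu)\|y(k)\|_1.$$

Every older packet contributes exactly $\mu$ times its contribution to $J(k)$. Hence $J(k+1)\ge\mu J(k)$. □

### B. Proof of Lemma 3.2

The claim holds for $k<0$. If it holds at all times before $k$, then $\|x(k-r)\|_\infty\le\mu^{-r}\|x(k)\|_\infty$ for all $r\ge0$. Choose $i$ with $|x_i(k)|=\|x(k)\|_\infty$. By (2), (4) and (5),

$$|x_i(k+1)|\ge\Big(p-\sum_r\varepsilon_r\mu^{-r}\Big)\|x(k)\|_\infty\ge\mu\|x(k)\|_\infty.\qquad\square$$

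### C. Proof of Theorem 3.2

(a) Subtract $\operatorname{mid}(k)$ from the solution, so that $\|x(k)\|_\infty=b:=\beta(k)/2$. Put $U_t=\max_{0\le s\le t}\|x(k+s)\|_\infty\ge b$, and write $y^+=\max(y,0)$.

By Lemma 3.2, a value read at time $k+t$ with delay $r$ has modulus at most $U_t+b(\mu^{-(r-t)^+}-1)$. Row stochasticity and (4) give

$$U_{t+1}\le U_t+b\sum_r\varepsilon_r\big(\mu^{-(r-t)^+}-1\big).$$

By convexity, $\mu^{-d}-1\le\frac dr(\mu^{-r}-1)$ for $1\le d\le r$. Summing over $t$ and using (5),

$$U_t-b\le b\sum_r\varepsilon_r\sum_{d=1}^r(\mu^{-d}-1)\le\frac b2\sum_r(r+1)\varepsilon_r\mu^{-r}\le\frac{bp}2.$$

Thus $U_t\le\frac32b=\frac34\beta(k)$. The other two bounds follow by passing to the limit and using the triangle inequality.

(b) Let $\pi$ be the positive probability vector with $\pi P=\pi$. Put $a=\min x(k)$ and $y_i=\pi_i(x_i-a)$. The weights $\hat p_{ij}=\pi_ip_{ij}/\pi_j$ are column stochastic and have the same diagonal as $P$. Their senders therefore respect the uniform profile.

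The sequence $y$ obeys (3) with these weights, except that at time $0$ the link from $j$ to $i$ already holds one packet $\hat p_{ij}y_j(0)$ for each $d=1,\dots,\tau_{ij}$. By (4) and (5),

$$J(0)\ge\Big(1-\sum_r r\varepsilon_r\mu^{-r}\Big)\|y(0)\|_1=(1-\mu)\|y(0)\|_1\ge0.$$

Lemma 3.1 gives $J(k)\ge0$. Since $y(k)\ge0$, the conserved sum of states and packets is nonnegative. Letting time tend to infinity shows that this sum equals

$$(\alpha-a)\Big(1+\sum_{i,j}\pi_ip_{ij}\tau_{ij}\Big).$$

Hence $\alpha\ge a$. Replacing $x$ by $-x$ completes the proof. □

## APPENDIX B: PROOFS OF LEMMAS IN SECTION 4

### A. Proof of Lemma 4.1

The proof uses analytic continuation by a conformal change of variable and a truncated Taylor series, a classical device also used in [14].

By (6) for $\nu$, there is $\kappa\in(0,1)$ such that

$$h(\lambda):=\frac{\lambda^{\bar\tau}(\lambda-p)}{\kappa\sum_r\nu_r\lambda^{\bar\tau-r}}$$

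satisfies $|h|<1$ on $[0,p]$. Choose an open rectangle $\Omega\supset[0,p]$, symmetric about the real axis, on which $h$ is analytic, $|h|<1$ and $|\lambda|<1$.

Let $\psi$ be the conformal map of the unit disc onto $\Omega$ with $\psi(0)=0$ and $\psi'(0)>0$. By uniqueness it commutes with complex conjugation. So its Taylor coefficients and the point $\zeta:=\psi^{-1}(p)$ are real.

For $\phi$ bounded and analytic on $\Omega$, let $\Lambda\phi$ be the value at $\zeta$ of the Taylor polynomial of degree $L$ of $\phi\circ\psi$ about $0$. The functional $\Lambda$ is linear, and $\Lambda1=1$. Also $\Lambda\phi=0$ whenever $\phi$ vanishes at $0$ to order greater than $L$. Cauchy's estimates give

$$|\Lambda\phi-\phi(p)|\le\gamma\sup_\Omega|\phi|,\qquad\gamma:=\frac{|\zeta|^{L+1}}{1-|\zeta|}.\tag{9}$$

Note that $\gamma\to0$ as $L\to\infty$. For $k,m\ge0$, define the real signals

$$f(k)=\Lambda(\lambda^k),\qquad g_m(k)=\gamma^{-1/2}\Lambda\big(\lambda^k(\lambda-p)h(\lambda)^m\big).$$

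They vanish for $k>L$, and $g_{L+1}=0$ because $h(0)=0$. By (9), $|g_m(k)|\le2\gamma^{1/2}$.

It remains to check that $f,\ g_0,\dots,g_L,\ \gamma^{1/4}\delta_0$ form a signed network when $L$ is large. The implied constants below do not depend on $L$ or $m$.

*The member $f$.* Since $Af=\gamma^{1/2}g_0$, its cost is $O(\gamma^{1/2})$.

*The members $g_m$.* For $k\ge\bar\tau$, the definition of $h$ gives $\lambda^k(\lambda-p)=\kappa\sum_r\nu_r\lambda^{k-r}h(\lambda)$. Multiply by $(\lambda-p)h^m$ and apply $\Lambda$. It follows that

$$Ag_m-\kappa\sum_r\nu_rB^rg_{m+1}$$

vanishes for $k\ge\bar\tau$. Its remaining entries are $O(\gamma^{1/2})$.

For either $\theta$, the signals $\delta_0,B\delta_0,\dots,B^{\bar\tau}\delta_0$ form a triangular basis of the signals supported in $\{0,\dots,\bar\tau\}$. The displayed difference therefore equals $b_m(B)(\gamma^{1/4}\delta_0)$ for a polynomial $b_m$ with $|b_m|=O(\gamma^{1/4})$. The cost of $g_m$ is at most $\kappa+O(\gamma^{1/4})$.

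*The impulse.* From $Af=\gamma^{1/2}g_0$ and $f(0)=1$,

$$f-pBf-\gamma^{1/2}Bg_0=\sigma\delta_0,\qquad \sigma=1-\theta p-\theta\gamma^{1/2}g_0(0)\ge1-p-2\gamma.$$

Since $A\delta_0=-p\delta_0$, for large $L$

$$A(\gamma^{1/4}\delta_0)=-p\,\sigma^{-1}\gamma^{1/4}\big(f-pBf-\gamma^{1/2}Bg_0\big),$$

which has cost $O(\gamma^{1/4})$.

For $L$ large enough, all costs are below $1$ for both values of $\theta$. □

### B. A Lemma on Polynomials

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$. The following fact is of a standard type, see for instance [15]. Its short proof is included.

**Lemma B.1.** *Let $\mathcal G\subseteq\mathcal P_d$ be a subspace of codimension at most $\bar\tau$. Suppose it contains a polynomial of degree $d$, and its elements have no nonconstant common divisor. Then $\mathcal G+z\mathcal G+\dots+z^{\bar\tau}\mathcal G=\mathcal P_{d+\bar\tau}$.*

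*Proof.* Let $s=\dim\mathcal G$. The space $\mathcal G+z\mathcal G\subseteq\mathcal P_{d+1}$ contains a polynomial of degree $d+1$, has no nonconstant common divisor, and has dimension at least $s+1$. So the codimension does not increase. By iteration, it suffices to show that it decreases unless $\mathcal G=\mathcal P_d$.

Suppose $\dim(\mathcal G+z\mathcal G)=s+1$, and put $\mathcal G_j=\{g:\ g,zg,\dots,z^jg\in\mathcal G\}$. Then $\mathcal G_{j+1}$ is the kernel of the map $g\mapsto z^{j+1}g$ from $\mathcal G_j$ to the one-dimensional space $(\mathcal G+z\mathcal G)/\mathcal G$. Hence $\mathcal G_{s-1}$ contains some $g\neq0$, and $g,zg,\dots,z^{s-1}g$ is a basis of $\mathcal G$. The hypotheses force $g$ to be constant and $s-1=d$. □

### C. Proof of Lemma 4.2

Let $\mathcal F$ be the set of signals that belong to some signed network contained in $W$. It is closed under scaling, since a whole network can be scaled. Let $\mathcal U$ be the linear span of the signals $B^rf$ with $f\in\mathcal F$ and $0\le r\le\bar\tau$.

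Disjoint unions of signed networks are signed networks. So every element of $\mathcal U$ has the form $\sum_vq_v(B)f_v$ for a single signed network contained in $W$. Furthermore,

$$f\in W\ \text{ and }\ Af\in\mathcal U\quad\Longrightarrow\quad f\in\mathcal F.\tag{10}$$

Indeed, a small enough multiple of $f$ has cost below $1$, and can be adjoined to a network that represents $Af$.

By Lemma 4.1 and the choice of $k_0$, $\delta_0\in\mathcal F$. Hence $\delta_0,\delta_1\in\mathcal U$. Since $A\delta_1=\delta_0-p\delta_1$ and $k_0\ge2$, (10) gives $\delta_1\in\mathcal F$.

Identify a signal with its generating function $\sum_{k\ge0}f(k)z^k$. On signals with $f(0)=0$, the operator $B$ multiplies by $z$ and $A$ multiplies by $(1-pz)/z$, for either $\theta$. Define

$$\mathcal R(a,d):=\Big\{\frac{z\,g(z)}{(1-pz)^a}:\ g\in\mathcal P_d\Big\}.$$

Because $\delta_1\in\mathcal F$, one has $\mathcal R(0,\bar\tau)\subseteq\mathcal U$.

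*Claim.* If $\mathcal R(a,d)\subseteq\mathcal U$ with $0\le a\le d$, then $\mathcal R(a',d')\subseteq\mathcal U$ for some $0\le a'\le d'$ with $d'\ge d+1$.

To prove the claim, write any $g\in\mathcal P_{d+1}$ as $g(0)(1-pz)^{a+1}+z\tilde g$ with $\tilde g\in\mathcal P_d$. Then

$$A\Big(\frac{zg}{(1-pz)^{a+1}}\Big)=g(0)(1-pz)+\frac{z\tilde g}{(1-pz)^a}\in\mathcal U.$$

By (10), the space $\mathcal S:=W\cap\mathcal R(a+1,d+1)$ lies in $\mathcal F$. Its dimension is at least $d+2-\bar\tau$.

The space $\mathcal S$ contains $\delta_1=z$, whose numerator is $g=(1-pz)^{a+1}$. The greatest common divisor of its numerators $g$ is therefore a power of $1-pz$ with exponent at most $a+1$. Cancelling it gives

$$\mathcal S=\Big\{\frac{zg}{(1-pz)^{a'}}:\ g\in\mathcal G\Big\},\qquad0\le a'\le a+1,$$

where $\mathcal G$ has no nonconstant common divisor.

Let $d_1$ be the largest degree in $\mathcal G$. Then $d+1-\bar\tau\le d_1\le d+1$, and $\mathcal G$ has codimension at most $\bar\tau$ in $\mathcal P_{d_1}$. By Lemma B.1,

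$$\mathcal U\supseteq\mathcal S+z\mathcal S+\dots+z^{\bar\tau}\mathcal S=\mathcal R(a',d_1+\bar\tau).$$

Since $d_1+\bar\tau\ge d+1\ge a'$, the claim follows.

Apply the claim until $d\ge N$. Then $u=z^{N+1}/(1-pz)^a$ belongs to $\mathcal U$ and has the required properties. □

## APPENDIX C: PROOF OF THEOREM 4.1

Signs are removed by doubling each member, as in the lifting of antagonistic networks [16]. The two copies are given slightly different populations, which makes the weights doubly stochastic while the target is nonzero.

*Step 1: Populations.* Take $f_v$, $c_{vv'}$, $q_v$ and $u$ from Lemma 4.2. Let $H=[\,|c_{vv'}|\,]$ and $C=[c_{vv'}(1)]$, and let $q(1)$ be the row vector with entries $q_v(1)$. The row sums of $H$ are below $1$, and $|C_{vv'}|\le(1-p)H_{vv'}$. Hence a unique row vector $\xi$ satisfies

$$(1-p)\xi-\xi C=q(1).\tag{11}$$

Replacing each $f_v$ by $\lambda_vf_v$ replaces $c_{vv'}$ by $\lambda_vc_{vv'}/\lambda_{v'}$, $q_v$ by $q_v/\lambda_v$, and $\xi_v$ by $\xi_v/\lambda_v$. Factors $\lambda_v$ close to $1$ keep all costs below $1$. So $\xi$ may be assumed rational.

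Choose a positive rational row vector $m$ with $mH<m$ entrywise and $\sum_vm_v=1/2$. A normalized rational approximation of $\mathbf 1^T(I-H)^{-1}$ will do.

For a small rational $t>0$, introduce groups $a=(v,s)$ with $s=\pm1$, of masses

$$m_a=m_v+\tfrac12st\,\xi_v.$$

These masses are positive and rational, and they sum to $1$. Write $\bar a=(v,-s)$.

*Step 2: Weights between groups.* For $a=(v,s)$, $b=(v',s')$ and $0\le r\le\bar\tau$, put

$$K^r_{ab}=\big(ss'c^{(r)}_{vv'}\big)^++t\big(s'q^{(r)}_{v'}\big)^+.$$

Then

$$K^r_{a,(v',+)}-K^r_{a,(v',-)}=s\,c^{(r)}_{vv'}+t\,q^{(r)}_{v'}.\tag{12}$$

Define the row and column deficits

$$R^r_a=\nu_r-\sum_bK^r_{ab},\qquad S^r_b=\nu_rm_b-\sum_am_aK^r_{ab}.$$

At $t=0$ they are positive, because $H\mathbf1<\mathbf1$ and $mH<m$, and moreover $S^r_b=S^r_{\bar b}$. For small $t$ they remain positive, and $S^r_b-S^r_{\bar b}=O(t)$. By (11) and (12),

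$$\sum_r\big(S^r_{(v',+)}-S^r_{(v',-)}\big)=t\,\big[(1-p)\xi-\xi C-q(1)\big]_{v'}=0.\tag{13}$$

Let $\tilde S^r_b=\frac12(S^r_b+S^r_{\bar b})$ and $Z^r=\sum_b\tilde S^r_b=\sum_am_aR^r_a$. Define

$$Q^r_{ab}=K^r_{ab}+R^r_a\tilde S^r_b/Z^r>0.$$

The added term is the same for $b$ and $\bar b$, so $Q$ also satisfies (12). Furthermore,

$$\sum_bQ^r_{ab}=\nu_r,\qquad \sum_am_aQ^r_{ab}=\nu_rm_b+\tilde S^r_b-S^r_b.\tag{14}$$

The last expression is $\nu_rm_b+O(t)$. By (13), its sum over $r$ is exactly $(1-p)m_b$.

*Step 3: Agents.* Choose $n$ so that every $n_a:=nm_a$ is an integer multiple of $\bar\tau+1$. Place $n_a$ agents in group $a$, and give them the labels $0,\dots,\bar\tau$ equally often.

For $i$ in group $a$ and $j$ in group $b$, let $r\in\{0,\dots,\bar\tau\}$ be the label of $i$ minus the label of $j$, modulo $\bar\tau+1$. Set

$$\tau_{ij}=r,\qquad p_{ij}=p\,\mathbf 1_{\{i=j\}}+\frac{(\bar\tau+1)Q^r_{ab}}{n_b}.$$

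All weights are positive, and $\tau_{ii}=0$. Apart from the term $p$, an agent of group $a$ gives total weight $Q^r_{ab}$ to group $b$ at delay $r$. An agent of group $b$ sends total weight $\sum_am_aQ^r_{ab}/m_b$ at delay $r$.

By (13) and (14), $P$ is doubly stochastic. The inequalities of Definition 1 hold at $r=0$ because $p_{ii}\ge p$. For $r\ge1$ they hold, for both senders and receivers, by (14) and the slack $r\eta$ in (7), once $t$ is small enough.

*Step 4: The trajectory.* Give the agents of group $a=(v,s)$ the initial value $sf_v(0)$. They share one trajectory $X_a$, and

$$AX_a=\sum_{r,b}Q^r_{ab}B^rX_b.$$

By (12) for $Q$,

$$\sum_{r,\ b=(v',s')}Q^r_{ab}B^r(s'f_{v'})=s\,Af_v+tu.$$

Therefore $Y_a:=X_a-sf_v$ vanishes at all times $k\le0$ and satisfies

$$Y_a(k+1)=pY_a(k)+\sum_{r,b}Q^r_{ab}Y_b(k-r)+tu(k).\tag{15}$$

Since $u$ vanishes up to time $N$, it follows that $X_a(k)=sf_v(k)$ for $k\le N$. This proves (a) and (b).

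For ratio consensus, (14) shows that every $w_i$ equals the solution of

$$w(k+1)=pw(k)+\sum_r\nu_rw(k-r),\qquad w(0)=1,\quad w(k)=0\ \ (k<0).$$

This sequence lies in $(0,1]$, which proves (d).

Finally, (15) gives $Y\ge0$, and $Y_a(k)\ge tp^{k-N-2}$ for $k\ge N+2$. So all $Y_a$ are at least $tp^{\bar\tau}$ at $\bar\tau+1$ consecutive instants. The coefficients of $Y$ in (15) are nonnegative and sum to $1$, and $u\ge0$, so this bound persists. Thus, for all large $k$,

$$X_a(k)+X_{\bar a}(k)=Y_a(k)+Y_{\bar a}(k)\ge2tp^{\bar\tau}.$$

By Theorem 2.1, and since $0<w\le1$, the target is positive in both protocols. Dividing the initial condition by the target gives (c), and preserves (a), (b) and (d). □
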